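# Sharp Limits on Constraint Tightening in Data-Driven MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the output constraints must be tightened when an unknown linear system of order $n$ is controlled from data with output noise bounded by $\varepsilon$. The tightening is measured over a fixed horizon, in the worst case over initial conditions and over all systems with given bounds on a controllability constant, an observability constant and the first Markov parameters. With the usual initialization by $n$ past samples, the optimal tightening is of order $\varepsilon^{1/(2n)}$. It is of order $\sqrt\varepsilon$ with $2n-1$ samples, and of order $\varepsilon$ from $2n$ samples on. The extremal systems are stable and are built from Butterworth polynomials. For $n\ge4$ and $n$ past samples, they show that noise of size $10(3/n)^{2n}$ can make constraint satisfaction impossible for every controller. For two or more inputs, we also find the range in which the existing tightening is optimal in order. A predictive control scheme with a nonconvex model selection step attains the rates.

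## I. Introduction

Data-driven model predictive control (MPC) predicts with Hankel matrices of a measured trajectory instead of a model [2]–[4]. If the measurements are noisy, hard output constraints have to be tightened. Berberich, Köhler, Müller and Allgöwer [1] gave a tightening with closed-loop guarantees. It uses the noise bound $\varepsilon$, a controllability constant $\Gamma$, observability constants $\rho_t$, and the norm $c_{pe}$ of the pseudoinverse of a noise-free data matrix. Predictions start from the last $n$ measurements, where $n$ is the system order. The tightening scales with $\varepsilon c_{pe}$, and the authors trace most of its conservatism to a term containing this product. Later work added process disturbances and pre-stabilizing feedback [5], tubes [6], and prediction error bounds computable from noisy data [7]; see [8] for a survey. The bounds in [5], [7] also depend on the conditioning of a data matrix.

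In this paper, we ask how small the tightening can be for *any* method. We assume known bounds on $\Gamma$, $\rho_n$ and the first Markov parameters, and we take the worst case over systems and initial conditions. Our contributions are as follows.

- The optimal tightening is $\Theta(\varepsilon^{1/(2n)})$ with $n$ past samples, for any number of inputs and outputs. A linear rate holds if and only if at least $2n$ samples are used (Theorem 8).
- For one output and one-step prediction, explicit bounds also give the dependence on the order, namely $n\varepsilon^{1/(2n)}$, when the constants are moderate (Theorem 10). A noise level of $10(3/n)^{2n}$ can defeat every controller (Theorem 6).
- For at least two inputs and a sufficiently large bound $c$ on $c_{pe}$, the optimal tightening with $n$ samples is $\Theta(\min\{\varepsilon c,\varepsilon^{1/(2n)}\})$ (Theorem 12). Thus [1] is optimal in order up to $c\approx\varepsilon^{-1+1/(2n)}$, and can be improved beyond that point.

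For noise-free data, the required initialization length is governed by the lag, which is at most $n$ [8], [9]. Existing limits under noise concern other objectives: the sample complexity of identification [10], the statistical risk of predictive controllers [11], and the noise tolerance of stabilization from state data [12]. To our knowledge, the rates above are new. We use the two-point argument of set membership estimation [13], and the classical factorization behind Butterworth filters [14]. Weakly excited modes also cause the hardness in [10]. The closest mathematical relative is error amplification for clustered nodes in Prony systems, where $n$ nodes produce the exponent $2n-1$ [15], [16]. Here the modes have weights that may be arbitrarily small, and it is the controllability constant that limits the damage.

Section II defines the optimal tightening, and Section III constructs the extremal systems. Section IV proves matching upper bounds, which Section V turns into an MPC scheme. An example and a conclusion follow in Sections VI and VII.

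## II. Setting

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $u_{[a,b]}$ for a stacked window of a sequence, and $H_L(u)$ for its Hankel matrix with $L$ block rows. The sequence is *persistently exciting of order $L$* if $H_L(u)$ has full row rank. We identify a sequence $q$ with the formal power series $\sum_t q_tw^t$ in the unit delay $w$. The sum of the absolute values of all its coefficients is $\|q\|_1$, and $[q]_{\le j}$ is its truncation to degree $j$.

The system has $m$ inputs, $p$ outputs and a minimal realization $(A,B,C,D)$ of order $n$. Its transfer function is $G=\sum_tG_tw^t$. A *free response* is an output under zero input. The constraint sets $\mathbb U,\mathbb Y$ are boxes, scaled to be unit balls of $\|\cdot\|_\infty$. Each output measurement has an error of at most $\varepsilon$ in this norm.

**Assumption 1.** For known $\rho,\Gamma,h>0$, the system belongs to the class $\mathcal G$ defined by the following conditions.

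1. Every free response satisfies $\|y_n\|_\infty\le\rho\|y_{[0,n-1]}\|_\infty$.
2. Every state can be steered to zero by an input $v_{[0,n-1]}$ with $\|v\|_1\le\Gamma\|y_{[0,n-1]}\|_\infty$, where $y$ is the free response of that state.
3. $\sum_{t=0}^n\|G_t\|_\infty\le h$.

The first two conditions bound the constants $\rho_n$ and $\Gamma$ of [1]. The third is additional prior knowledge, so it only strengthens our lower bounds.

**Assumption 2.** The offline input $u^d\in\mathbb U^N$ is fixed and persistently exciting of order $2n+1$.

Let $\kappa\ge1$ be the least constant with $\|x\|_1\le\kappa\|x^\top H_{2n+1}(u^d)\|_\infty$ for all $x$. One isolated unit pulse per input channel gives $\kappa\le m(2n+1)$.

Fix a prediction horizon $L\ge1$ and an initialization length $T\ge n$.

**Definition 3.** A *scenario* consists of a system in $\mathcal G$ and two of its trajectories, with arbitrary initial states. The offline trajectory is $(u^d,y^d)$. The online trajectory $(u,y)$ has length $T+L$, with $u_t\in\mathbb U$ for all $t$ and $y_t\in\mathbb Y$ for $t<T$. Two scenarios are *indistinguishable* if they have the same inputs and
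$$\|y^d-y'^d\|_\infty\le2\varepsilon,\qquad \|y_{[0,T-1]}-y'_{[0,T-1]}\|_\infty\le2\varepsilon .$$
The *optimal tightening* $\tau_T(\varepsilon)$ is the supremum of $\|y_{[T,T+L-1]}-y'_{[T,T+L-1]}\|_\infty$ over indistinguishable pairs.

Indistinguishable scenarios are exactly those that can produce the same measurements. A tightened constraint rests on a guaranteed upper bound for a future output component. Every such bound has a worst-case excess of at least $\tau_T$ over the true value, and the least such bound has worst-case excess $\tau_T$. Proposition 5 and Proposition 14 give the closed-loop counterparts of these two statements.

## III. Indistinguishable systems

In this section, we construct two systems that respond almost identically to every admissible input but have visibly different free responses. We then derive consequences for arbitrary controllers.

### A. Construction

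The Butterworth polynomial of degree $\ell$ is
$$\mathcal B_\ell(x)=\prod_{j=1}^{\ell}(1+xe^{\mathrm i\theta_j}),\qquad\theta_j=\frac{\pi(2j-1-\ell)}{2\ell}.$$
Its coefficients are real and nonnegative, since the factors come in conjugate pairs with $|\theta_j|<\pi/2$, apart from a possible factor $1+x$. Its linear coefficient is $\sum_j\cos\theta_j=1/\sin(\pi/2\ell)$. The numbers $e^{2\mathrm i\theta_j}$ are the $\ell$-th roots of $(-1)^{\ell+1}$, so
$$\mathcal B_\ell(x)\mathcal B_\ell(-x)=1+(-1)^\ell x^{2\ell}.\tag{1}$$

For $k\in\mathbb I_{[1,n]}$, $\ell=\lfloor n/k\rfloor$ and $r\in(0,1)$, put
$$P=\mathcal B_\ell(rw^k),\qquad Q=\mathcal B_\ell(-rw^k),\qquad\Lambda=\|1/P\|_1 .$$
Then $\|P\|_1=\|Q\|_1=\mathcal B_\ell(r)$. By (1) and the product formula,
$$\Lambda=\frac{\mathcal B_\ell(r)}{1-r^{2\ell}}\le(1-r)^{-\ell}.$$
In particular, $\Lambda\le1+2\ell r$ if $\ell r\le1/2$. For $\beta>0$ and $D,\delta\ge0$, define a finite impulse response system and an autoregressive system by
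$$G^{\rm F}=\big[\,D+\beta(Q-1),\ \ \delta w^n\,\big],\qquad G^{\rm A}=\big[\,D+\beta(1/P-1),\ \ \delta w^n/P\,\big].\tag{2}$$
If $m=1$, we take $\delta=0$ and omit the second entry. Further inputs and outputs are added as zero columns and rows.

**Lemma 4.** *Suppose that $k$ divides $n$ or that $\delta>0$. Then both systems in (2) are stable and of order $n$, and the following hold.*

*(a) Both belong to $\mathcal G$ if*
$$\rho\ge\Lambda(\Lambda-1),\qquad\Gamma\ge n\mathcal B_\ell(r)/\beta,\qquad h\ge D+\beta(\Lambda-1)+\delta\Lambda .$$
*In this case, the first condition of Assumption 1 even holds with $y_t$ in place of $y_n$, for all $t\ge n$.*

*(b) $\|G^{\rm F}-G^{\rm A}\|_1\le\beta\Lambda r^{2\ell}+\delta(\Lambda-1)$.*

*(c) They have free responses with values in $\mathbb Y$ that coincide for $t<n+k-1$ and differ at $t=n+k-1$ by $\gamma:=r/\sin(\pi/2\ell)$.*

*Proof.* All poles have modulus $0$ or $r$. In each system, the entries have a common denominator, and numerators and denominator have degree at most $n$. Hence the order is at most $n$. The first entry has order $n$ if $k\mid n$, and the second has order $n$ if $\delta>0$. The free responses of $G^{\rm F}$ are therefore all polynomials $f$ of degree less than $n$, and those of $G^{\rm A}$ are all series $f/P$.

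(a) The third condition of Assumption 1 is immediate, and the first two are trivial for $G^{\rm F}$. For $G^{\rm A}$, let $y=f/P$, $y^0=[y]_{\le n-1}$ and $X=\|y^0\|_\infty$. The series $P(y-y^0)$ has no terms of degree below $n$, and its other terms are those of $-(P-1)y^0$. Thus $|y_t|\le\Lambda(\Lambda-1)X$ for $t\ge n$. Next, $f=[Py^0]_{\le n-1}$ gives $\|f\|_1\le n\mathcal B_\ell(r)X$. Applying $v=-f/\beta$ to the first input produces the output $(D-\beta)v$. Input and output then vanish from time $n$ on, so the state at time $n$ is zero.

(b) By (1), $Q-1/P=(-1)^\ell r^{2\ell}w^{2k\ell}/P$. Moreover, $\|1-1/P\|_1=\Lambda-1$.

(c) Take $w^{n-1}$ and $w^{n-1}/P$, and note that $1/P=1-\gamma w^k+\cdots$. We only require values in $\mathbb Y$ on the window $t<n+k-1$, where they are $0$ or $1$. ∎

Suppose that the bound in (b) is at most $2\varepsilon$. In any experiment from rest with inputs in $\mathbb U$, the mean of the two responses is then an admissible measurement for both systems. This holds for any number of experiments of any length, even with adaptively chosen inputs. If the conditions in (a) also hold, then (c) gives $\tau_{n+k-1}(\varepsilon)\ge\gamma$.

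Our standard choice of parameters is
$$\beta=2n/\Gamma,\qquad r=\big(\Gamma\varepsilon/(2n)\big)^{1/(2\ell)},\qquad D\le h/2,\tag{3}$$
with $\delta=0$ if $k\mid n$ and $\delta=\varepsilon$ otherwise. Then $\beta r^{2\ell}=\varepsilon$, and $\Lambda\to1$ as $\varepsilon\to0$. For all small $\varepsilon$, both systems thus belong to $\mathcal G$ and the bound in (b) is at most $2\varepsilon$.

### B. Consequences for arbitrary controllers

By a *controller* we mean any map from the prior information, the offline data and the past online measurements to the next input. It takes over at time $T$. In the next two results, the offline data may come from arbitrary experiments from rest with inputs in $\mathbb U$.

**Proposition 5.** *Let $h\ge2$, let $k=T-n+1$ divide $n$, and let $\varepsilon$ be small. There are two systems in $\mathcal G$ and a common admissible initial window with the following property. Every controller that ensures $y_T\in\mathbb Y$ for both systems has, for one of them and some admissible noise,*
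$$y_T\le1-\frac{(\Gamma\varepsilon/(2n))^{k/(2n)}}{\sin(\pi k/2n)},$$
*although $y_T=1$ can be attained when that system is known.*

*Proof.* Use (3) with $D=h/2\ge1$. Take zero past inputs, the negatives of the free responses in Lemma 4(c), and identical measurements. The controller applies the same $u_T$ to both systems. The outputs are $Du_T$ and $Du_T+\gamma$, so $Du_T\le1-\gamma$. For $G^{\rm F}$, the input $1/D$ would give $y_T=1$. ∎

At a noise level that is still super-exponentially small, no safe input exists at all.

**Theorem 6.** *Let $n\ge4$, $T=n$, $\Gamma=n$, $\rho=h=20$ and $\varepsilon\ge10(3/n)^{2n}$. There are two stable systems in $\mathcal G$ and a common admissible initial window such that no controller ensures $y_n\in\mathbb Y$ for both. If the system is known, either one can be held at $y_t=0$ for all $t\ge n$ with $\|u_t\|_\infty\le3/4$.*

*Proof.* Take $k=1$, $\delta=0$, $\beta=D=4$, and choose $r$ with $\mathcal B_n(r)=4$. Concavity in $\cos\theta\in[0,1]$ gives
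$$\tfrac12\log(1+2r\cos\theta+r^2)\ge\cos\theta\,\log(1+r).$$
Summing over the $\theta_j$ yields $\mathcal B_n(r)\ge(1+r)^{2n/\pi}$. Since $(1+3/n)^{2n/\pi}\ge(7/4)^{8/\pi}>4$, we have $r<3/n$ and $\Lambda\le5$. By Lemma 4, both systems belong to $\mathcal G$, and their distance is at most $20r^{2n}\le2\varepsilon$.

The systems are $y=4Qu$ and $Py=4u$. The window $u_t=0$, $y_t=-1$ for $t<n$ is a trajectory of both. The next outputs are $4u_n$ and $4u_n+3$, which cannot both lie in $[-1,1]$. For the last claim, apply $u_t=0$ to the first system and $u_t=\frac14\sum_{i\ge1}P_iy_{t-i}$ to the second. ∎

The initial states used here are allowed in [1], but for small $r$ they cannot be reached from rest by admissible inputs. The window in Lemma 4(c) is the one left by a single disturbance pulse in the difference equation. The bounds thus describe the start of operation or the recovery from a disturbance.

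## IV. Optimal rates

In this section, we show that the construction of Section III is extremal. We treat general systems first, then single-output systems in more detail, and finally the role of $c_{pe}$.

### A. General systems

Consider two indistinguishable scenarios and fix one output component. From now on, $G$ and $G'$ denote the corresponding rows. Put
$$a=\det(I-wA),\qquad b=aG,\qquad\Delta=a'b-ab'=aa'(G-G'),$$
with $a',b'$ defined in the same way. Then $a(0)=1$, $\deg a,\deg b\le n$ and $\deg\Delta\le2n$. The chosen component of a free response has the form $f/a$ with $\deg f<n$.

**Lemma 7.** *(a) $\|\Delta\|_1\le2\kappa\|a\|_1\|a'\|_1\varepsilon$.*

*(b) Let $f/a$ be the chosen component of a free response whose first $n$ output vectors are bounded by $X$. Then there is an input $v$ with $\|v\|_1\le\Gamma X$ such that*
$$(a'f/a)_t=-(\Delta v/a)_t\qquad\text{for all }t\ge2n .$$

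*Proof.* (a) Up to degree $N-1$, the series $aa'(y^d-y'^d)$ equals $\Delta u^d$ plus a polynomial of degree less than $2n$. Hence $|(\Delta u^d)_t|\le2\varepsilon\|a\|_1\|a'\|_1$ for $t\in\mathbb I_{[2n,N-1]}$. These numbers are the entries of $[\Delta_{2n},\dots,\Delta_0]H_{2n+1}(u^d)$, and the definition of $\kappa$ applies.

(b) Let $v$ steer the state to zero as in Assumption 1. Then $S=f/a+Gv$ is a polynomial of degree less than $n$, and
$$a'f/a=(a'S-b'v)-\Delta v/a .$$
The term in parentheses has degree less than $2n$. ∎

In the asymptotic statements below, $\varepsilon\to0$, and the constants may depend on $n,m,p,T,L,\rho,\Gamma,h$ and $u^d$.

**Theorem 8.** *Suppose Assumptions 1 and 2 hold, and let $k=T-n+1$.*

1. *If $n\le T<2n$, then $\tau_T(\varepsilon)=O(\varepsilon^{k/(2n)})$. If in addition $k$ divides $n$, then $\tau_T(\varepsilon)=\Theta(\varepsilon^{k/(2n)})$. In particular,*
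$$\tau_n(\varepsilon)=\Theta(\varepsilon^{1/(2n)}),\qquad\tau_{2n-1}(\varepsilon)=\Theta(\varepsilon^{1/2}).$$
2. *If $n\le T<2n$, then $\tau_T(\varepsilon)=\Omega(\varepsilon^{1/2})$. If also $m\ge2$, then $\tau_T(\varepsilon)=\Omega(\varepsilon^{1/(2\lfloor n/k\rfloor)})$.*
3. *If $T\ge2n$, then $\tau_T(\varepsilon)=\Theta(\varepsilon)$.*

*Proof.* The lower bounds for $T<2n$ follow from Lemma 4 with (3), and from the fact that $\tau_T$ is nonincreasing in $T$. For $T\ge2n$, compare two copies of $G^{\rm F}$ with $D=0$ and $D=2\varepsilon$, both at rest, and apply a unit input at time $T$.

We turn to the upper bounds. In the state norm $\max_{t<n}\|CA^tx\|_\infty$, the matrix $A$ has norm at most $\max\{1,\rho\}$. Hence $a$ and $a'$ have coefficients of size $O(1)$, and so do $1/a$ and $1/a'$ up to any fixed degree. Lemma 7(a) gives $\|\Delta\|_1=O(\varepsilon)$.

Write the online outputs as $y=Gu+f/a$ and $y'=G'u+f'/a'$. The two free responses are bounded by $1+h$ during the first $n$ steps, so $f$ and $f'$ have coefficients of size $O(1)$. Let $E=f/a-f'/a'$. Then
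$$y-y'=E+\Delta u/(aa').\tag{4}$$
It therefore suffices to bound $E$, and we know that $E_t=O(\varepsilon)$ for $t<T$. Lemma 7(b) applies to $a'E=a'f/a-f'$ and, with the systems exchanged, to $aE$. Up to any fixed degree, we obtain
$$(aE)_t,\ (a'E)_t=O(\varepsilon)\qquad\text{for }t<T\text{ and for }t\ge2n.\tag{5}$$
If $T\ge2n$, this covers every coefficient, and division by $a'$ proves the claim.

Let $T<2n$ and $R=\varepsilon^{-1/(2n)}\ge1$. For a polynomial $q$, define $|q|_R=\max_i|q_i|R^i$. There is a constant $c_n>0$ such that
$$|q\tilde q|_R\ge c_n|q|_R|\tilde q|_R$$
for all polynomials of degree at most $n$. This form of Gelfond's inequality follows by compactness for $R=1$, and by rescaling $w$ for general $R$. By symmetry, we may assume $|a|_R\ge|a'|_R$. Put
$$F=\sum_{i=0}^{n-1}(a'E)_{n+i}w^i,\qquad g=aa'E=a'f-af'.$$
Since $\deg f,\deg f'<n$, we have $|g|_R=O(R^{n-1}|a|_R)$. The polynomial $g-w^naF=a(a'E-w^nF)$ has degree less than $3n$, and by (5) its coefficients are $O(\varepsilon)$. Therefore
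$$c_nR^n|a|_R|F|_R\le|w^naF|_R=O\big(R^{n-1}|a|_R+\varepsilon R^{3n-1}\big).$$
As $\varepsilon R^{2n}=1\le|a|_R$, it follows that $|F|_R=O(1/R)$. In other words,
$$(a'E)_t=O(\varepsilon^{(t-n+1)/(2n)})\qquad\text{for }n\le t<2n .$$
Together with (5), every coefficient of $a'E$ up to degree $T+L-1$ is $O(\varepsilon^{k/(2n)})$. Division by $a'$ and (4) complete the proof. ∎

The proof of the upper bounds only uses that the order is at most $n$. It needs no bound on $c_{pe}$. Note that the last sample in a window of length $2n$ raises the exponent from $1/2$ to $1$.

### B. Single-output systems

For one output, every indistinguishable pair contains an approximate version of the factorization (1). Let
$$M=1+\rho,\qquad s=M^3(4\kappa\Gamma\varepsilon)^{1/(2n)},\qquad P=[a'/a]_{\le n},\qquad Q=[a/a']_{\le n}.$$
For the pair (2) with $k\mid n$, this agrees with the earlier meaning of $P$ and $Q$.

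**Lemma 9.** *Let $p=1$. For both $a'/a$ and $a/a'$, the absolute values of the coefficients of degrees $n+1,\dots,2n$ sum to at most $2\kappa\Gamma M^{3n+1}\varepsilon$. Moreover, $\|PQ-1\|_1\le s^{2n}$. If $s<1$, then $|P_i|,|Q_i|\le\binom nis^i$.*

*Proof.* Since $p=1$ and the order is exactly $n$, any $n$ values start a free response. Hence $\|a-1\|_1\le\rho$. Expanding $1/a=\sum_j(1-a)^j$ gives $\|[1/a]_{\le t}\|_1\le M^t$. The same holds for $a'$. Thus $\|P\|_1,\|Q\|_1\le M^{n+1}$ and $\|\Delta\|_1\le2\kappa M^2\varepsilon$.

Apply Lemma 7(b) with $f=w^{n-1}$ and $X=1$. This gives $(a'/a)_j=-(\Delta v/a)_{j+n-1}$ for $j>n$, with $\|v\|_1\le\Gamma$. The first claim follows for $a'/a$, and by symmetry for $a/a'$.

Write $a'/a=P+U$ and $a/a'=Q+V$. The product of these series is $1$, and $UV$ has no terms of degree at most $2n$. Hence $PQ-1=-[PV+QU]_{\le2n}$, and
$$\|PQ-1\|_1\le4\kappa\Gamma M^{4n+2}\varepsilon\le s^{2n}.$$
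If $s<1$, then $|P(w)Q(w)-1|<1$ for all complex $|w|<1/s$. So $P$ and $Q$ are each a product of at most $n$ factors $1-\lambda w$ with $|\lambda|\le s$. ∎

**Theorem 10.** *Suppose Assumptions 1 and 2 hold, and let $p=L=1$ and $r=(\Gamma\varepsilon/(2n))^{1/(2n)}$. If $nr\le\min\{1/2,\ \rho/4,\ \Gamma h/(4n)\}$, then*
$$\tau_n(\varepsilon)\ge\frac{r}{\sin(\pi/2n)}\ge\frac{2nr}{\pi}.$$
*If $s<1$, then*
$$\tau_n(\varepsilon)\le M(1+h)\big((1+s)^n-1\big)+s^{2n}/\Gamma .$$

*Proof.* For the lower bound, use (3) with $k=1$ and $D=\delta=0$. Since $\Lambda\le1+2nr\le2$, the conditions of Lemma 4(a) hold, and the bound in Lemma 4(b) is at most $2\varepsilon$.

For the upper bound, let $e=y-y'$. By (4), $a'e=(a'/a)f-f'+\Delta u/a$. The coefficient of degree $n$ reads
$$e_n=-\sum_{i=1}^na'_ie_{n-i}+\sum_{i=1}^nP_if_{n-i}+(\Delta u/a)_n .$$
The first and third terms together are at most $2\rho\varepsilon+2\kappa M^{n+2}\varepsilon\le s^{2n}/\Gamma$ in absolute value. For the second, use $|f_i|\le M(1+h)$ and Lemma 9. ∎

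For instance, fix $\rho$ and $h$, let $\Gamma=n$, and let $\kappa$ be polynomially bounded in $n$. Then $\tau_n(\varepsilon)$ lies between two constant multiples of $n\varepsilon^{1/(2n)}$, uniformly in $n$, for all $\varepsilon\le(c/n)^{2n}$ with a suitable $c>0$. Noise of size $(\Theta(1)/n)^{2n}$ is thus exactly the scale at which the one-step uncertainty reaches a fixed fraction of the constraint range.

Some divisibility condition in Theorem 8 is unavoidable, as we show next. The first case is $n=4$, $T=6$.

**Proposition 11.** *Let $p=1$ and $n\le T<2n$. If $k=T-n+1$ does not divide $2n$, then $\tau_T(\varepsilon)=o(\varepsilon^{k/(2n)})$.*

*Proof.* Keep the notation of the proof of Theorem 8. By Lemma 9, $P_i,Q_i=O(R^{-i})$ and
$$(a'E)_{n-1+i}=P_if_{n-1}+O(R^{-i-1}),\qquad i\in\mathbb I_{[1,n]}.$$
Together with (5), this shows that $P_if_{n-1}=O(R^{-i-1})$ for $1\le i<k$. It also shows that all coefficients of $a'E$ up to degree $T+L-1$, except the one of degree $T$, are $O(R^{-k-1})$.

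Suppose the claim fails. Then $|P_kf_{n-1}|R^k$ is bounded away from zero along a sequence of pairs with $\varepsilon\to0$. Along a subsequence, $P(Rw)$ and $Q(Rw)$ converge to polynomials $\hat P$ and $\hat Q$, with
$$\hat P_1=\dots=\hat P_{k-1}=0\ne\hat P_k .$$
Since $\|PQ-1\|_1=O(R^{-2n})$, we have $\hat P\hat Q=1+\chi w^{2n}$, and $\chi\neq0$ because $\hat P$ is not constant. The reciprocal roots of $\hat P$ are thus $\lambda\omega^j$, $j\in J$, for some $\lambda\ne0$ and $J\subset\mathbb I_{[0,2n-1]}$, where $\omega=e^{\mathrm i\pi/n}$.

Let $\psi(x)=\sum_{j\in J}x^j$. By Newton's identities, $\psi(\omega^i)=0$ for $1\le i<k$, and $\psi(\omega^k)\ne0$. Now $i=\gcd(k,2n)$ is less than $k$, and $\omega^i$ and $\omega^k$ are roots of unity of the same order. They have the same minimal polynomial over $\mathbb Q$. As $\psi$ has integer coefficients, this is a contradiction. ∎

### C. Dependence on the data constant

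Let $H_{u\xi}$ be the matrix whose $j$-th column stacks $u^d_{[j,j+2n+L-1]}$ and $y^d_{[j,j+n-1]}$. Up to indexing and row order, this is the matrix used in [1], and $c_{pe}=\|H_{u\xi}^\dagger\|_1$ in the induced norm. Define $\tau_n(\varepsilon,c)$ as in Definition 3, admitting only scenarios with $c_{pe}\le c$.

**Theorem 12.** *Suppose Assumptions 1 and 2 hold, $m\ge2$, and $u^d$ is persistently exciting of order $L+3n$. There is a constant $c_0\ge1$ such that, uniformly over $c\ge c_0$,*
$$\tau_n(\varepsilon,c)=\Theta\big(\min\{\varepsilon c,\ \varepsilon^{1/(2n)}\}\big).$$

*Proof.* The bound $O(\varepsilon^{1/(2n)})$ is Theorem 8. The bound $O(\varepsilon c)$ follows by the argument of [4, Lemma 2], which we recall. Extend $u$ by zeros to length $2n+L$. By the fundamental lemma [2], the stated excitation makes every trajectory of this length a linear combination of data windows. Hence the vector $\zeta$ stacking $u$ and $y_{[0,n-1]}$ lies in the range of $H_{u\xi}$. The vector $\alpha=H_{u\xi}^\dagger\zeta$ satisfies $\|\alpha\|_1=O(c)$, and $H_{2n+L}(y^d)\alpha$ reproduces $y$.

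The vector $H_{2n+L}(y'^d)\alpha$ is an output of the second system under the same input, and it lies within $2\varepsilon\|\alpha\|_1$ of $y$. It differs from $y'$ by a free response that is bounded by $2\varepsilon(1+\|\alpha\|_1)$ during the first $n$ steps. Assumption 1 now gives $y-y'=O(\varepsilon c)$.

For the lower bound, monotonicity in $c$ lets us assume $\varepsilon c\le\varepsilon^{1/(2n)}$. Use (2) with
$$k=1,\qquad D=0,\qquad\beta=2n/\Gamma,\qquad\delta=c_1/c,\qquad r=c_2\varepsilon c,$$
where $c_1,c_2>0$ are chosen below. Let $c_0=\max\{1,4c_1/h\}$, so that $\delta\le h/4$. For small $\varepsilon$, both systems belong to $\mathcal G$. Their distance is at most $(2\beta c_2^{2n}+2nc_1c_2)\varepsilon$, which is at most $2\varepsilon$ if $c_2$ is small in terms of $c_1$.

It remains to bound $c_{pe}$ for data from rest. We discard the zero rows that come from added outputs. For $G^{\rm F}$, the columns $j\ge n$ of $H_{u\xi}$ form a product $\mathcal MH_{3n+L}(u^d)$, where $\mathcal M$ maps an input window to the corresponding column. We have
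$$y_t=\beta\big((Q-1)u^{(1)}\big)_t+\delta u^{(2)}_{t-n}.$$
Any column can therefore be matched by setting the first input to zero during the $n$ preceding steps and solving for the second input there. So $\mathcal M$ has a right inverse of norm $O(1/\delta)$. Consequently, $H_{u\xi}$ has full row rank and smallest singular value $\Omega(\delta)$, with constants independent of $c_1$ and $c_2$.

The matrix for $G^{\rm A}$ differs entrywise by at most $2\varepsilon$, and $\varepsilon/\delta\le\varepsilon^{1/(2n)}/c_1\to0$. Thus $c_{pe}\le c_3/\delta$ for both systems when $\varepsilon$ is small, with $c_3$ independent of $c_1$ and $c_2$. Choosing $c_1=c_3$ gives $c_{pe}\le c$, and Lemma 4(c) yields $\tau_n(\varepsilon,c)\ge r=c_2\varepsilon c$. ∎

Evaluated at the least-norm weighting vector, the tightening of [1] is $O(\varepsilon c)$ as long as this product is bounded. For $m\ge2$, no method with the same initialization improves on this by more than a constant factor when $c_0\le c\le\varepsilon^{-1+1/(2n)}$. For larger $c$, the optimal tightening stays at order $\varepsilon^{1/(2n)}$.

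## V. Robust data-driven MPC

In this section, we show that a tightening proportional to $\tau_T$ also suffices in closed loop. The scheme combines a set membership model with the terminal constraint and the $n$-step update of [1]. Let $L\ge2n$ and $\eta\ge\tau_T(\varepsilon)$.

**Algorithm 13.** At times $t=T,T+n,T+2n,\dots$:

1. Select a system in $\mathcal G$ and trajectories of it that explain the offline data and the last $T$ measurements within $\varepsilon$, with the last $T$ outputs in $\mathbb Y$.
2. Minimize any continuous cost over $\bar u\in\mathbb U^L$ and the outputs $\bar y$ predicted by this system, subject to
$$\begin{aligned}&\|\bar y_j\|_\infty\le1-(2\lfloor j/n\rfloor+1)\eta,&&j\in\mathbb I_{[0,L-n-1]},\\&\bar u_j=0,\quad\bar y_j=0,&&j\in\mathbb I_{[L-n,L-1]}.\end{aligned}\tag{6}$$
3. Apply $\bar u_{[0,n-1]}$.

**Proposition 14.** *Suppose Assumptions 1 and 2 hold, the initial window satisfies the constraints, and*
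$$2\Gamma\eta\le1,\qquad(2L/n+1+2\Gamma h)\eta\le1 .$$
*If (6) is feasible at time $T$, then it remains feasible, and $(u_t,y_t)\in\mathbb U\times\mathbb Y$ for all $t$. It is feasible at time $T$ whenever the true system can be steered to rest within $L-2n$ steps with inputs in $\mathbb U$ and $\|y_t\|_\infty\le1-2L\eta/n$.*

*Proof.* As long as the constraints have been met, the true system is a candidate in Step 1. The selected and the true scenario are indistinguishable, so predictions are accurate to within $\eta$ for every admissible input. By (6), the next $n$ true outputs lie in $\mathbb Y$.

We claim that (6) is feasible if some admissible input vanishes from step $L-2n$ on and yields true outputs with
$$\begin{aligned}&\|y_{t+j}\|_\infty\le1-(2\lfloor j/n\rfloor+2)\eta,&&j<L-2n,\\&\|y_{t+j}\|_\infty\le\eta,&&L-2n\le j<L-n.\end{aligned}\tag{7}$$
Indeed, the predictions for this input satisfy (6) for $j<L-2n$. During the next $n$ steps, they form a free response bounded by $2\eta$. On these steps, insert an input $v$ that steers the selected system to rest, with $\|v\|_1\le2\Gamma\eta\le1$. The predicted outputs there are then at most $2\eta+2\Gamma h\eta\le1-(2L/n-1)\eta$, so all of (6) holds.

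The input in the last statement of the proposition satisfies (7). A solution of (6), shifted by $n$ steps and extended by zeros, satisfies (7) at time $t+n$. Induction completes the proof. ∎

By Theorem 8, one can take $\eta=O(\varepsilon^{1/(2n)})$ for $T=n$ and $\eta=O(\varepsilon)$ for $T=2n$. For $T=n$ and $h\ge2$, Proposition 5 shows that no controller can do better in order. Step 1 is a nonconvex problem, so the scheme establishes what is attainable rather than an efficient method. We make no stability claim for it.

## VI. Example

We use the order, constraints and noise level of the example in [1]: $n=3$, $|u_t|,|y_t|\le10$, and a noise bound of $10^{-4}$. With $k=1$, $\beta=D=1$ and $r=0.15$, the systems (2) are
$$\begin{aligned}y_t&=u_t-0.3u_{t-1}+0.045u_{t-2}-0.003375u_{t-3},\\y_t&=u_t-0.3y_{t-1}-0.045y_{t-2}-0.003375y_{t-3}.\end{aligned}$$
Both satisfy $\Gamma\le4.05$ and $\rho_t\le0.47$ for all $t\ge3$. Their responses from rest to any admissible input differ by less than $1.6\cdot10^{-4}$, so such experiments cannot be guaranteed to separate them.

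After three samples with $u=0$ and $y=-10$, the next outputs differ by $3.48$. Any controller that is safe for both must therefore keep the next output of the first system below $6.52$, although the constraint is $10$. This is comparable to the loss observed in [1], where the output stays near $7$. That simulation uses a different system, for which we claim no lower bound.

With five past samples, the choice $k=3$ and $r=0.004$ still gives a gap of $0.04$, which is $400$ times the noise bound. For $n=10$, the construction of Theorem 6 has $r<0.22$, and a relative noise level of $10^{-12}$ already rules out every controller.

## VII. Conclusion

Under known bounds on the controllability constant, the observability constant and the first Markov parameters, the optimal worst-case tightening with $n$ past samples is of order $\varepsilon^{1/(2n)}$. It becomes linear in the noise exactly when the initialization window reaches length $2n$. For two or more inputs, the dependence on $\varepsilon c_{pe}$ in [1] is unavoidable until this product reaches the same order. Three questions remain open: the exact exponent when $T-n+1$ does not divide $n$, the single-input version of Theorem 12, and whether a convex scheme attains these rates.

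## References

[1] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Robust constraint satisfaction in data-driven MPC," *Proc. IEEE CDC*, 2020. arXiv:2003.06808.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, pp. 325–329, 2005.

[3] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *Proc. ECC*, pp. 307–312, 2019.

[4] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Data-driven model predictive control with stability and robustness guarantees," *IEEE Trans. Automatic Control*, vol. 66, 2021.

[5] C. Klöppelt, J. Berberich, F. Allgöwer, and M. A. Müller, "A novel constraint tightening approach for robust data-driven predictive control," arXiv:2203.07055, 2022.

[6] C. Wang and D. Angeli, "Tube-based robust data-driven predictive control for linear time-invariant systems," arXiv:2604.15252, 2026.

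[7] F. Kaviani, I. Markovsky, and H. R. Ossareh, "Uncertainty quantification of data-driven output predictors in the output error setting," arXiv:2404.15098, 2024.

[8] J. Berberich and F. Allgöwer, "An overview of systems-theoretic guarantees in data-driven model predictive control," arXiv:2406.04130, 2024.

[9] J. Stevens and J. Coulson, "Informativity for data-driven prediction," arXiv:2604.11726, 2026.

[10] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," *Proc. IEEE CDC*, 2021.

[11] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson, "Fundamental limits of data-driven predictive control," arXiv:2611.15289, 2026.

[12] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[13] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, vol. 27, pp. 997–1009, 1991.

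[14] S. Butterworth, "On the theory of filter amplifiers," *Experimental Wireless and the Wireless Engineer*, vol. 7, pp. 536–541, 1930.

[15] A. Akinshin, G. Goldman, and Y. Yomdin, "Geometry of error amplification in solving the Prony system with near-colliding nodes," *Mathematics of Computation*, vol. 90, pp. 267–302, 2021.

[16] D. Batenkov, G. Goldman, and Y. Yomdin, "Super-resolution of near-colliding point sources," *Information and Inference*, vol. 10, 2021.
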